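# The Depth–Context Scaling Law of State Space Models through the Lens of Moving Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many state space models (SSMs) update their memory with gates that are symmetric and have eigenvalues in $[0,1]$. Such gates favor recent tokens and smooth older ones, and depth is the usual remedy. We determine how much depth is needed. To return the token seen $\tau$ steps earlier, on streams of any length and with states read to $p\ge C\log\tau$ bits, the optimal number of layers is
$$(1+o(1))\,\frac{\log\log\tau}{\log\log p}+O(1).$$
The lower bound holds at every width, for every selection mechanism and for arbitrary token-wise nonlinearities. The matching construction uses polarized gates whose zero direction moves from step to step. DeltaNet, without negative eigenvalues, attains the optimum within a factor of two, so its memory horizon can grow doubly exponentially with depth. At logarithmic precision this is exponentially shallower than any model with commuting gates of this kind, including Mamba with polarized channels.

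## 1 Introduction

An SSM compresses its past into a state that is multiplied by a gate at every step. In Mamba (Gu & Dao, 2023) the gates are diagonal with entries in $[0,1]$. In DeltaNet (Schlag et al., 2021) and Gated DeltaNet (Yang et al., 2025) they are not diagonal, but they are still symmetric with spectrum in $[0,1]$. We call all such matrices *decay gates*.

Wang et al. (2025) describe two costs of this design. Gates far from one cause recency bias, and gates near one cause over-smoothing. They observe that longer contexts call for deeper models, and they propose *polarization*, which fixes one channel of the gate at zero and another at one. They leave open the law that relates depth to context length. Their bounds concern one layer at a time, and their recency bound no longer applies once a channel is fixed at one. It is therefore unclear whether the dilemma survives when width, depth, selection and polarization are all available.

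We answer this question for exact recall. First, we show that the dilemma survives. If the depth is below $(1-o(1))\log\log\tau/\log\log p-2$, no model with decay gates can recall the token at lag $\tau$. The hard inputs do not depend on the model. Existing memory-counting arguments cannot give such a result, because they become vacuous at large width.

Second, we show that this very small depth suffices. A slowly moving zero channel rotates the memory with little loss, as a sequence of optical polarizers rotates light. A layer that knows the last $n$ tokens can schedule these movements, and it can then recover the last $n^{c\log(p/\log n)}$ tokens. Iterating this step matches the lower bound, including its leading constant.

For $p=\Theta(\log\tau)$ the results are as follows.

| Gates | Layers needed to recall lag $\tau$ |
|---|---|
| Commuting decay gates (Mamba, polarized Mamba, GLA) | at least $(\log\tau)^{1-o(1)}$ |
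| DeltaNet and Gated DeltaNet | $\Theta(\log\log\tau/\log\log\log\tau)$ |
| All decay gates | $(1+o(1))\log\log\tau/\log\log\log\tau$ |

## 2 Preliminaries

We write $\log$ for the base-two logarithm. Matrix norms are spectral. Constants $c,C,C_i$ are positive and absolute.

The input is a stream of bits $f^0_t=x_t$, $t\ge1$. Layer $\ell\in\{1,\dots,L\}$ has finitely many heads of arbitrary finite dimension. Each head has its own maps $A$ and $b$, and the layer computes
$$h_t=A(f^{\ell-1}_t)\,h_{t-1}+b(f^{\ell-1}_t),\quad h_0=0,\qquad f^\ell_t=\phi_\ell\big(f^{\ell-1}_t,(\tilde h_t)_{\text{heads}}\big).\tag{1}$$
Every $A(\cdot)$ is a decay gate. Otherwise $A$, $b$ and $\phi_\ell$ are arbitrary functions, so (1) includes residual connections, normalization and MLPs. The vector $\tilde h_t$ is a finite-precision *reading* of $h_t$.

**Mamba and gated linear attention.** Mamba, Mamba-2 (Dao & Gu, 2024) and GLA (Yang et al., 2023) use diagonal decay gates, as does polarized Mamba. A matrix-valued state can be treated one column at a time.

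**DeltaNet.** Here $A=I-\beta\mathbf k\mathbf k^\top$ and $b=\beta v\mathbf k$, with $\|\mathbf k\|=1$ and $\beta\in[0,1]$. Gated DeltaNet multiplies $A$ by a scalar in $[0,1]$. We call $I-\mathbf k\mathbf k^\top$ a *polarizer*. It has one eigenvalue equal to zero, and all the others equal one.

**Precision and recall.** A reading at precision $p$ is any vector with
$$\|\tilde h_t-h_t\|\le2^{-p}\max_{s\le t}\|h_s\|.\tag{2}$$
This condition is scale-free and permits unbounded states. A model *recalls lag $\tau$ at precision $p$* if $f^L_t=x_{t-\tau}$ for all inputs, all $t>\tau$ and all readings satisfying (2). Let $L^*(\tau,p)$ be the least depth of such a model.

## 3 How Far Back Can a Deep SSM See?

### 3.1 Decay Gates Have Blind Spots

**Theorem 3.1 (Limit of depth).** *Let $p\ge2$. If a model (1) with $L$ layers recalls lag $\tau$ at precision $p$, then*
$$\log\tau<(p+3)L\qquad\text{and}\qquad\log\tau\le(C\log p)^{L+2}.$$

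The proof is in Appendix B.2. The first inequality shows that precision below $\log\tau$ has to be paid for with depth. The second is the main one. Its proof constructs two words that act almost identically on the state of every head. A long common suffix suppresses the fast modes, which is recency. Matching moments cancels the slow modes, which is smoothing. Since gates need not commute, a quadratic error remains, and $O(\log p)$ rounds of the construction remove it. Substituting the resulting words into each other defeats one layer after another.

### 3.2 Fixed Polarization Is Not Enough

**Corollary 3.2 (Commuting gates).** *Let $p\ge\max(2,\log\tau)$. If, in addition, the gates of each head commute, then $\log\tau\le CL\log^3p$.*

Thus, at logarithmic precision, fixing channels at zero and one leaves the required depth nearly logarithmic in $\tau$.

## 4 Reaching the Limit via Moving Polarization

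### 4.1 Polarizers Can Rotate the Memory

**Proposition 4.1 (Rotation by polarizers).** *Let $\Theta\ge1$ and $|\operatorname{Im}\lambda|\le\Theta\operatorname{Re}\lambda$. Some product of $O(\Theta)$ polarizers on $\mathbb R^3=\mathbb C\oplus\mathbb R$ maps $(w,0)$ to $(e^{-\lambda}w,0)$ for every $w\in\mathbb C$.*

The proof is in Appendix B.3. A head that can spend $\Theta$ steps on one update can therefore oscillate $\Theta$ times faster than it forgets. It has no clock with which to schedule these steps, so it derives one from the tokens that earlier layers have recovered.

### 4.2 The Scaling Law

**Theorem 4.2 (Depth–context law).** *For $\tau\ge4$ and $p\ge C_0\log\tau$,*
$$L^*(\tau,p)=(1+o(1))\frac{\log\log\tau}{\log\log p}+O(1),$$
*where $o(1)\to0$ as $p\to\infty$, uniformly in $\tau$. The upper bound is attained by a model that recovers all of the last $\tau+1$ tokens. Each of its gates is diagonal or a polarizer, its states have norm at most one, and its state and feature dimensions are $2^{O(p)}$.*

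The proof is in Appendices B.4 and B.5. Rotation alone would raise the horizon to a fixed power per layer, which gives depth $O(\log\log\tau)$. The remaining gain comes from computing high-order correlations inside one head.

**Corollary 4.3 (DeltaNet).** *Under the same assumptions, $(2+o(1))\log\log\tau/\log\log p+O(1)$ layers of DeltaNet heads suffice, with the same bounds on norms and dimensions.*

For $p=\Theta(\log\tau)$, these dimensions are polynomial in $\tau$.

## 5 Discussions

**Why long streams matter.** On inputs shorter than $2^{p-1}$, two layers suffice. The first counts the position with a channel fixed at one, and the second stores $x_t$ in slot $t\bmod(\tau+1)$. Theorem 4.2 describes what happens after this clock runs out. For $p=\Theta(\log\tau)$, the hard inputs have length $2^{(\log\tau)^{1+o(1)}}$.

**Short convolutions.** The lower bounds hold, up to constants, if each layer also sees its last $w=O(1)$ input features. In Appendix B.2, append $X_0^w$ to the prefix and to both blocks before each layer, and do the same to the inputs. The last $w$ features then do not depend on earlier blocks. In the argument for the first inequality, each run shortens by at most $w$.

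**Scope.** These are worst-case statements about expressivity, with large constants, and they do not address training. The construction evaluates the recurrence exactly and tolerates errors in the readings. We bound its state and feature dimensions, but not the size of networks that compute its token-wise maps. For $p<C_0\log\tau$ we prove only lower bounds.

## 6 Conclusion

Decay gates limit exact recall at every width, and the least depth that overcomes this limit is asymptotic to $\log\log\tau/\log\log p$. Polarization attains the limit once the polarized direction is allowed to move. No other choice of decay gates is asymptotically better.

## A Other Related Work

Wang & Xue (2023) prove exponential memory decay for SSMs with fixed gates. The closest results on recalling a fixed lag concern time-invariant linear models. Ran-Milo et al. (2024) show that one real diagonal layer needs exponential dimension or parameter size. François et al. (2025) bound the accuracy of a shift filter in terms of state size, and Bao et al. (2025) trade depth against weight norms. The lower bounds of Jelassi et al. (2024), Koren et al. (2026) and Zubić et al. (2026) allow selection, but depend on the size of the state.

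Grazzi et al. (2025) study the limits of nonnegative eigenvalues in state tracking. Petty et al. (2026) note that products of general matrices with nonnegative eigenvalues can have nonreal eigenvalues. Rajpal et al. (2026) observe that unsaturated delta-rule gates cannot compose rotations exactly.

Our proofs borrow several ideas.

- Proposition 4.1 is a quantitative form of the Zeno effect (Misra & Sudarshan, 1977) and the geometric phase (Pancharatnam, 1956).
- Lemma B.1 is a variant of known facts about sectorial contractions (Arlinskii, 1987) and products of projections (Badea & Seifert, 2015).
- The recursion in Lemma B.2 is modeled on constructions of words with equal subsequence counts (Dudík & Schulman, 2003).
- Lemma B.4 adapts the strategy of Burudgunte et al. (2026) for trace reconstruction. They enlarge the scale of a distinguishing statistic by combining lower bounds on Fourier transforms with a linearity test on phases (Blum et al., 1993). We prove a version for causal exponential filters.
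- The use of an aperiodic window and a small prime follows Robson (1989).

## B Proofs

### B.1 Words That No Head Can Distinguish

For a matrix $T$ acting on complex vectors, put $D_T(x)=\|x\|^2-\|Tx\|^2$. For $\kappa\ge1$, write $T\in\mathcal C(\kappa)$ if
$$|\langle x-Tx,x\rangle|\le\kappa D_T(x)\quad\text{for all }x.$$
Such a $T$ is a contraction, and
$$\|x-Tx\|^2=2\operatorname{Re}\langle x-Tx,x\rangle-D_T(x)\le2\kappa D_T(x).\tag{3}$$

**Lemma B.1.** *Decay gates lie in $\mathcal C(1)$. If $T\in\mathcal C(\kappa)$ and $S\in\mathcal C(\kappa')$, then for all $m\ge1$:*

1. *$ST\in\mathcal C(\kappa+\kappa')$;*
2. *$T^m\in\mathcal C(3\kappa)$;*
3. *$\|T^m(I-T)\|^2\le2\kappa/(m+1)$.*

*Proof.* The first claim is the inequality $0\preceq I-A\preceq I-A^2$.

For (1), put $y=Tx$ and write
$$\langle x-Sy,x\rangle=\langle x-y,x\rangle+\langle y-Sy,y\rangle+\langle y-Sy,x-y\rangle.$$
By (3), its modulus is at most $\big(\sqrt{\kappa D_T(x)}+\sqrt{\kappa'D_S(y)}\big)^2\le(\kappa+\kappa')D_{ST}(x)$.

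For (2), we have $|\operatorname{Im}\langle Tx,x\rangle|\le\kappa D_T(x)$. Polarizing this Hermitian form gives $|\langle(T-T^*)x,y\rangle|\le\kappa(D_T(x)+D_T(y))$. With $x_i=T^ix$, telescoping gives
$$\langle x_{2m},x\rangle-\|x_m\|^2=\sum_{i=0}^{m-1}\langle(T-T^*)x_{2m-1-i},x_i\rangle.$$
The right side has modulus at most $\kappa\sum_{i<2m}D_T(x_i)=\kappa D_{T^{2m}}(x)$. Hence $T^{2m}\in\mathcal C(\kappa+1)$. Odd powers follow from (1).

For (3), the norms $\|T^i(I-T)x\|$ are nonincreasing in $i$, and by (3) their squares sum to at most $2\kappa\|x\|^2$. ∎

For affine maps $F_0,F_1$ and a binary word $U$, let $F_U$ apply the maps in the order given by $U$.

**Lemma B.2 (Blind words).** *Let $P$ be a sufficiently large integer and $1\le\kappa\le2^P$ an integer. There are distinct binary words $U,V$, each containing both letters, of a common length $N(\kappa,P)$ with*
$$\log N(\kappa,P)\le C\log P\,(\log\kappa+\log^2P),$$
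*such that for all affine $F_0,F_1$ with linear parts in $\mathcal C(\kappa)$ and all $h$,*
$$\|F_U(h)-F_V(h)\|\le2^{-P}\big(\|h\|+\|F_0(0)\|+\|F_1(0)\|\big).$$

*Proof.* Let $r=2P^2$ and $s=r^3$. For $\alpha\in\{0,1\}^{\{0,\dots,s-1\}}$, the moments $\sum_j\alpha_jj^a$, $0\le a<r$, take at most $(s^r+1)^r<2^s$ joint values. So there are $\alpha\ne\beta$ with
$$\sum_j(\alpha_j-\beta_j)X^j=(1-X)^rq(X).$$
Each division by $1-X$ takes partial sums of the coefficients. Thus the coefficients of $q$ have $\ell_1$ norm at most $s^{r+1}$.

Put $\kappa_i=7\kappa(s+6)^i$ and $m_i=\kappa_is^7$. Define
$$U_0=0^{m_0}10^{m_0+1},\qquad V_0=0^{m_0+1}10^{m_0},$$
$$U_{i+1}=U_i^{m_i}\,\alpha(U_i,V_i)\,U_i^{m_i},\qquad V_{i+1}=U_i^{m_i}\,\beta(U_i,V_i)\,U_i^{m_i}.$$
Here $\alpha(U,V)$ substitutes $U$ for 0 and $V$ for 1. Stop at $i=\lceil\log r\rceil$. The words are distinct, and their length $N$ satisfies the stated bound. By Lemma B.1, the linear parts of $F_{U_i}$ and $F_{V_i}$ lie in $\mathcal C(\kappa_i)$.

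By scaling, assume that $\|h\|+\|F_0(0)\|+\|F_1(0)\|=1/(Ns^3)$. Identify a word acting as $h\mapsto Th+b$ with the matrix $\left(\begin{smallmatrix}T&b\\0&1\end{smallmatrix}\right)$. Every word of length at most $N$ has $\|b\|\le s^{-3}$, so its matrix has norm at most 2. Let $\delta_i=\|U_i-V_i\|$. Lemma B.1(3) gives
$$\delta_0\le2\sqrt{2\kappa/m_0}+2s^{-3}\le3s^{-3}.$$

Fix $i$, drop the index, and suppose that $2s\delta\le1/2$. Substitute $V=U+D$ into the two words of the next level and expand. The terms without $D$ cancel. The terms with at least two factors $D$ have total norm at most $4\sum_{a\ge2}(2s\delta)^a\le32s^2\delta^2$.

Let $\mathsf L$ and $\mathsf R$ denote left and right multiplication by $U$. The terms linear in $D$ sum to
$$\sum_j(\alpha_j-\beta_j)\mathsf L^{m+s-1-j}\mathsf R^{m+j}D=\sum_jq_j(\mathsf L-\mathsf R)^r\mathsf L^{m+s-1-r-j}\mathsf R^{m+j}D.\tag{4}$$
For $m\le m'\le m+s$ and $0\le a\le r$, we claim that $\|U^{m'}(I-U)^a\|\le3s^{3-3a}$. This is clear for $a=0$. For $a\ge1$, the matrix $I-U$ has norm at most 3, and $U$ acts on its range as the linear part $T$. Moreover,
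$$\|T^{m'}(I-T)^{a-1}\|\le\|T^{\lfloor m/r\rfloor}(I-T)\|^{a-1}\le(2r/s^7)^{(a-1)/2}\le s^{3-3a}.$$
This proves the claim. Expanding $\mathsf L-\mathsf R=(I-\mathsf R)-(I-\mathsf L)$ now bounds (4) by $s^{r+1}2^r\cdot9s^{6-3r}\delta\le2^{-r}\delta$.

So $\varepsilon_i=64s^2\delta_i$ satisfies $\varepsilon_0\le1/2$ and $\varepsilon_{i+1}\le(\varepsilon_i/2+2^{-r})\varepsilon_i$. By induction, $\varepsilon_i\le\max(2^{-2^i},2^{1-r})$, which also justifies the assumption on $\delta$. At the last level,
$$\|F_U(h)-F_V(h)\|\le2^{1-r}\le2^{-P}/(Ns^3),$$
because $\log N=O(P\log P)$. ∎

### B.2 The Limit of Depth

We use one fact twice. If $A$ is a decay gate, each coordinate of $A^iv$ in an eigenbasis keeps its sign and does not grow in modulus. Therefore
$$\|A^mv\|\le\frac1m\Big\|\sum_{i<m}A^iv\Big\|.\tag{5}$$

*Proof of Theorem 3.1, first inequality.* Suppose that a layer receives $Y\xi^{m+r}Y'$ or $Y\xi^{m+r+1}Y'$, where $\xi$ is one feature and $m=2^{p+2}r$. In each head, let $h^*$ be the state after $Y\xi^m$, and let $M$ be the largest state norm so far.

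By (5), each further $\xi$ moves the state by at most $2M/m$. The next $r+1$ states are thus within $2^{-p}M$ of $h^*$, and we read them all as $h^*$. During $Y'$, the two states stay within $2M/m$ of each other, and we read both as the first. The outputs then have the form $Y_1\xi_1^rY_1'$ and $Y_1\xi_1^{r+1}Y_1'$.

Each layer therefore shortens the run by a factor of at most $2^{p+3}$. If $\tau\ge2^{(p+3)L}$, the inputs $10^\tau$ and $10^{\tau+1}$ can produce the same final output. The correct outputs are 1 and 0, a contradiction.

*Second inequality.* A model that works at precision $p$ also works at higher precision, so after enlarging $C$ we may assume that $p$ is large. If $L>\log p$, the first inequality implies the second. So assume $L\le\log p$, which gives $\log\tau\le p^2$.

Put $P=p^5$, $n_0=1$ and $n_\ell=n_{\ell-1}N(n_{\ell-1},P)$, for as long as $n_{\ell-1}\le\tau$. Lemma B.2 gives
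$$\log n_\ell+\log^2P\le(C\log P)^\ell\log^2P.$$
It therefore suffices to rule out $n_L\le\tau$. Suppose that it holds, and define
$$Q_L=\tau+1,\quad r_\ell=2^{p+3}Q_\ell,\quad m_\ell=4\tau r_\ell^4,\quad Q_{\ell-1}=\tau(m_\ell+Q_\ell).$$
Then $\log Q_{\ell-1}\le4\log Q_\ell+3p^2$, so $\log Q_\ell\le3p^24^L\le3p^4$ for every $\ell$.

For blocks $W_0,W_1$ and a binary word $c$, write $W_c=W_{c_1}W_{c_2}\cdots$. We prove the following by induction on $\ell$.

> There are an input prefix $Z$, distinct input blocks $W_0,W_1$ of length $n_\ell$, and feature sequences $Y,X_0,X_1$ of the same respective lengths, with this property. For every $c$ of length at most $Q_\ell$, some readings in the first $\ell$ layers turn the input $ZW_c$ into the features $YX_c$.

For $\ell=0$, take $Z$ empty and $W_c=c$. Assume the statement for $\ell-1$. Take $U,V$ from Lemma B.2 with $\kappa=n_{\ell-1}$, and write $m=m_\ell$ and $r=r_\ell$. The new prefix is $ZW_U^m$, and the new blocks are $W_U$ and $W_V$. All the new inputs consist of $Z$ and at most $Q_{\ell-1}$ old blocks, so the hypothesis applies to them.

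Fix a head of layer $\ell$. The blocks $X_0,X_1$ act on its state by affine maps $F_0,F_1$, whose linear parts lie in $\mathcal C(n_{\ell-1})$. Let $h^{(i)}$ be the state after $YX_U^i$, let $h^*=h^{(m)}$, and let $M$ be the largest state norm up to that time.

The increments $v_i=h^{(i+1)}-h^{(i)}$ equal $T^iv_0$, where $T\in\mathcal C(\tau)$ and $\|v_0\|\le2M$. For $m-r\le i<m$, Lemma B.1(3) gives
$$\|v_{i+1}-v_i\|\le2M\sqrt{4\tau/m}=2M/r^2,$$
and hence $\|v_m-v_i\|\le2M/r$. These $r$ increments sum to a vector of norm at most $2M$. Consequently,
$$\|F_U(h^*)-h^*\|=\|v_m\|\le4M/r.\tag{6}$$

Both $X_0$ and $X_1$ have already occurred. Every write $b=h_t-Ah_{t-1}$ in them therefore has norm at most $2M$, and $\|F_0(0)\|,\|F_1(0)\|\le2\tau M$. By Lemma B.2,
$$\|F_V(h^*)-F_U(h^*)\|\le5\tau2^{-P}M\le4M/r.$$
All the maps are nonexpansive. So each of the next $Q_\ell$ new blocks starts within $8Q_\ell M/r=2^{-p}M$ of $h^*$. Throughout that block, the state stays within $2^{-p}M$ of the trajectory started at $h^*$. We use this trajectory as the reading in every head, and we read the prefix exactly. The output on each new block then depends only on the type of that block. This completes the induction.

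At $\ell=L$, compare $c=00^\tau$ with $c=10^\tau$. The two inputs differ at some position $s$ in the first block, and their outputs agree after that block. Since $\tau\ge n_L$, the outputs agree at time $s+\tau$, a contradiction. ∎

*Proof of Corollary 3.2.* We may assume that $p$ is large and $L\le p$. A product of commuting decay gates is a decay gate. In the preceding proof we can thus take $\kappa=1$ in every layer. By (5), the choice $m_\ell=r_\ell$ already gives (6). Now $\log Q_{\ell-1}\le\log Q_\ell+3p$, so $P=p^5$ is still large enough. The contradiction arises unless $\tau<N(1,P)^L$. ∎

### B.3 Rotation by Polarizers

*Proof of Proposition 4.1.* View a vector orthogonal to a unit vector $\mathbf k$ as a tangent vector to the sphere at $\mathbf k$. Move $\mathbf k$ along a great circle by an angle $\psi$, and apply the polarizer at the new point. This performs parallel transport and multiplies the component along the circle by $\cos\psi$.

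Moving away and back multiplies any chosen tangent direction by $\cos^2\psi$, which can be any number in $[0,1]$. Now traverse an arc of length $a$ in $m$ equal steps, and then shrink the transverse direction in this way. These $m+2$ polarizers perform parallel transport multiplied by the scalar $\cos^m(a/m)$. If $a/m\le1$, this scalar is at least $e^{-a^2/m}$.

Let $\vartheta\in[-\pi,\pi]$ be the desired rotation angle, so that $|\vartheta|\le\Theta\operatorname{Re}\lambda$. Take a spherical right isosceles triangle of area $|\vartheta|/2$, with a vertex at $(0,1)\in\mathbb C\oplus\mathbb R$. Its legs $a\le\pi/2$ satisfy $\tan^2(a/2)=\tan(|\vartheta|/4)$, so $a^2\le2|\vartheta|$. The squares of its three sides sum to at most $12|\vartheta|$.

By Gauss–Bonnet, two circuits in the appropriate direction rotate the tangent plane by $\vartheta$. With $m=\lceil24\Theta\rceil$ steps per side, the scalar factor is at least $e^{-24|\vartheta|/m}\ge e^{-\operatorname{Re}\lambda}$. Four more polarizers reduce it to exactly $e^{-\operatorname{Re}\lambda}$. ∎

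### B.4 Separating Sequences with Damped Oscillations

For sequences on $\mathbb Z$, write
$$\hat f(\mu)=\sum_tf(t)e^{\mu t},\qquad(E_zf)(t)=\sum_{s\ge0}z^sf(t-s).$$
The poles $z$ will lie in
$$\mathcal S(N,\Theta)=\{e^{-\lambda}:\operatorname{Re}\lambda\ge1/N,\ |\operatorname{Im}\lambda|\le\Theta\operatorname{Re}\lambda\}.$$
This set is closed under products and conjugation. For pairs of bounded sequences and $R\ge1$, define
$$\|(u,v)\|_R=\max(\|u\|_\infty,\|v\|_\infty)+\sup_t|u(t)-v(t)|\,e^{2\max(t,0)/R}.$$
This norm is submultiplicative under pointwise products and is nonincreasing in $R$. It is unchanged by conjugation and by multiplication by $e^{\mathrm i\omega t}$. Convolution with a kernel $w$ supported on $s\ge0$ has operator norm at most $\sum_s|w(s)|e^{2s/R}$.

Fix $\Omega=6\cdot10^5$. Call $(u,v)$ *$(R,B)$-visible* if $\|(u,v)\|_R\le e^B$ and
$$|\widehat{(u-v)}(1/R+\mathrm i\omega_0)|\ge e^{-B}\quad\text{for some }|\omega_0|\le\Omega/R.$$

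**Lemma B.3.** *Let $0\le\sigma\le1/(2R)$ and $B>0$. Let $\Phi$ be continuous on the strip $\sigma\le\operatorname{Re}\mu\le3/(2R)$ and analytic inside it. Suppose that $|\Phi|\le e^B$, and that $|\Phi(1/R+\mathrm i\omega_0)|\ge e^{-B}$ for some $|\omega_0|\le\Omega/R$. Then $|\Phi(\sigma+\mathrm i\omega)|\ge e^{-C_\Omega B}$ for all $\omega$ in a subset of $[0,1/R]$ of measure at least $0.9/R$.*

*Proof.* Rescale by $R$. The strip then has width between 1 and $3/2$, and the given point is at distance at least $1/2$ from its boundary. The Poisson kernel of this point is bounded below on the segment in question. An exceptional set of measure greater than $0.1$ would thus have harmonic measure at least some $c>0$. Subharmonicity of $\ln|\Phi|$ would give $-B\le B-cC_\Omega B$. This fails for $C_\Omega=3/c$. ∎

**Lemma B.4 (Enlarging the scale).** *Let $(u,v)$ be $(R,B)$-visible, with $B$ sufficiently large and $20R\le R'\le e^B$. There are $r\le4$, poles $z_1,\dots,z_r\in\mathcal S(R',R'/R)$, and pairs $(u_j,v_j)\in\{(u,v),(\bar u,\bar v)\}$ such that*
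$$\Big(\prod_{j=1}^rE_{z_j}u_j,\ \prod_{j=1}^rE_{z_j}v_j\Big)\quad\text{is }(R',C_1B)\text{-visible}.$$

*Proof.* Set
$$\varepsilon=e^{-3C_\Omega B},\qquad\eta=\varepsilon^5e^{-3B}/256,\qquad M=\lceil\ln(1/\eta)+8B\rceil=O(B).$$
Let $\rho=R'/20$, $a=\rho/(1+\rho)$ and $E=(1-a)E_a$. The kernel of $E^M$ is the probability distribution
$$W(s)=\binom{s+M-1}{M-1}(1-a)^Ma^s,\qquad s\ge0.$$
In the norm $\|\cdot\|_{R'}$, both $E$ and the one-step delay have operator norm at most 2, and $\sum_sW(s)e^{2s/R'}\le2^M$. The difference operator $\Delta f(t)=f(t)-f(t-1)$ satisfies $\Delta E=(I-E)/\rho$. So $\Delta E$ has norm at most $60/R'$.

*Step 1: locate the difference.* Put $\delta=u-v$, $\mu_0=1/R+\mathrm i\omega_0$ and
$$\Phi_s(\mu)=\sum_t\delta(t)W(s-t)e^{\mu t}.$$
Then $\sum_s\Phi_s(\mu_0)=\hat\delta(\mu_0)$. Since $|\delta(t)e^{\mu_0t}|\le e^{B-|t|/R}$,
$$\sum_s|\Phi_s(\mu_0)|e^{|s|/R'}\le2^M\cdot5Re^B\le2^Me^{2B}.$$
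The terms $\Phi_s(\mu_0)$ with $s>(M+4B)R'$ therefore total at most $e^{-2B}$. So do the terms with $s<-4BR$, because they involve only $t<-4BR$.

At most $(M+5B)R'$ indices remain. Hence some $t_0\ge-4BR$ has $|\Phi_{t_0}(\mu_0)|\ge e^{-3B}$. Also, $|\Phi_{t_0}|\le e^B$ on the strip $0\le\operatorname{Re}\mu\le3/(2R)$. Define
$$\alpha(\omega)=E^M(e^{\mathrm i\omega\,\cdot}u)(t_0),\qquad\beta(\omega)=E^M(e^{\mathrm i\omega\,\cdot}v)(t_0).$$
Both have modulus at most $e^B$, and $\alpha(\omega)-\beta(\omega)=\Phi_{t_0}(\mathrm i\omega)$. By Lemma B.3, $|\alpha-\beta|\ge\varepsilon$ on a set $\mathcal G\subset[0,1/R]$ of measure at least $0.9/R$.

*Step 2: cancel the frequencies.* A *test* consists of at most four frequencies $\omega_j\in\mathcal G$ and signs $\sigma_j$, such that $\nu=\sum_j\sigma_j\omega_j$ satisfies $|\nu|\le1/R'$. Its value on $\alpha$ is $\prod_j\alpha(\omega_j)$, with the factors of negative sign conjugated. We claim that the values of some test on $\alpha$ and $\beta$ differ by at least $\eta$.

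Suppose not. The test with value $|\alpha(\omega)|^2$ shows that $|\alpha|,|\beta|\ge\varepsilon/4$ on $\mathcal G$. So the value of every test on $\theta=\beta/\alpha$ is within $\eta'=\varepsilon e^{-3B}$ of 1.

Pick $\omega^*\in\mathcal G\cap[0,1/(2R)]$ and let $H=\lceil R'\rceil$. For $0\le j\le H$, choose $\xi_j\in[0,1/(2R)]$ such that $\xi_j$ and $\xi_j+j\omega^*/H$ both lie in $\mathcal G$. This is possible because the excluded set has measure at most $0.2/R$. Put
$$q_j=\theta(\xi_j+j\omega^*/H)\,\overline{\theta(\xi_j)}.$$
Then $q_0>0$. The numbers $q_{j+1}\overline{q_j}$ and $q_H\overline{\theta(\omega^*)}$ are values of tests, so their arguments have modulus at most $2\eta'$. It follows that $|\arg\theta(\omega^*)|\le2(H+1)\eta'$. Since also $\big||\theta(\omega^*)|-1\big|\le\eta'$, we obtain
$$|\alpha(\omega^*)-\beta(\omega^*)|\le e^B(2H+3)\eta'<\varepsilon.$$
This contradiction proves the claim.

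*Step 3: the product has low frequency.* Fix such a test, with $r$ factors. Let $(u_j,v_j)$ be conjugated when $\sigma_j<0$, and put
$$G_u(t)=e^{-\mathrm i\nu t}\prod_jE^M(e^{\mathrm i\sigma_j\omega_j\,\cdot}u_j)(t).$$
Define $G_v$ in the same way, and let $\gamma=G_u-G_v$. Then $|\gamma(t_0)|\ge\eta$. By Fourier inversion, some $\mu=1/R'+\mathrm i\omega$ with $|\omega|\le\pi$ satisfies
$$|\hat\gamma(\mu)|\ge\eta e^{t_0/R'}\ge\eta e^{-B}.\tag{7}$$

The discrete product rule expands $\Delta^MG_u$ into at most $5^M$ products. In each, the factors are delayed by at most $M$ steps and receive $M$ differences in total. The operator bounds above give
$$\|(\Delta^MG_u,\Delta^MG_v)\|_{R'}\le5^M4^{4M}(60/R')^Me^{4B}\le(10^5/R')^Me^{4B}.$$
Now $\widehat{\Delta^M\gamma}(\mu)=(1-e^\mu)^M\hat\gamma(\mu)$ and $|1-e^\mu|\ge|\omega|/2$. If $|\omega|>\Omega/R'$, it follows that
$$|\hat\gamma(\mu)|\le3R'e^{4B}3^{-M}\le e^{6B-M}<\eta e^{-B},$$
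contradicting (7). Hence $|\omega|\le\Omega/R'$.

*Step 4: pass to single poles.* Distributing the factor $e^{-\mathrm i\nu t}$ gives
$$G_u(t)=\prod_j\sum_{s\ge0}W(s)e^{-\mathrm i\sigma_j\omega_js}u_j(t-s).$$
By Cauchy's formula,
$$W(s)=\frac{(1-a)^M}{2\pi\mathrm i}\oint_{|\zeta-a|=(1-a)/2}\frac{\zeta^{M-1}}{(\zeta-a)^M}\,\zeta^s\,d\zeta.$$
Thus $W(s)$ is the integral of $\zeta^s$ against a measure of total variation at most $2^M$. On this circle, $|\zeta|\le e^{-4/R'}$ and $|\arg\zeta|\le20/R'\le1/R$. The poles $z=\zeta e^{-\mathrm i\sigma_j\omega_j}$ therefore lie in $\mathcal S(R',R'/R)$, and each $E_z$ has norm at most $1+R'/2\le e^B$.

So $(G_u,G_v)$ is an integral of pairs of the stated form, each of norm at most $e^{8B}$, against a measure of total variation at most $2^{4M}$. By (7), the difference of one such pair has a transform of modulus at least $2^{-4M}\eta e^{-B}=e^{-O(B)}$ at $\mu$. ∎

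Let $u:\mathbb Z\to[0,1]$ vanish in the far past. A *chain* of length $J$ has poles $\zeta_1,\dots,\zeta_J$ and integer exponents $e_i\ge0$, with $e_1\ge1$. Its values are given by $S_0\equiv1$ and
$$S_i(t)=\zeta_i\big(S_i(t-1)+u(t)^{e_i}S_{i-1}(t-1)\big),\tag{8}$$
starting from zero in the far past, with $0^0=1$. Explicitly, with $t_{J+1}=t+1$,
$$S_J(t)=\sum_{t_1<\dots<t_J\le t}\ \prod_{i=1}^Ju(t_i)^{e_i}\zeta_i^{t_{i+1}-t_i}.\tag{9}$$

**Proposition B.5 (Chains separate).** *Let $k\ge2$ and $K\ge C_2^k$ be integers, and let $N=K^k$. There is a family of at most $K^{C_2^k}$ chains, of length at most $5^k$ and with poles in $\mathcal S(N,4K^2)$, with the following property. Suppose that $u,v:\mathbb Z\to[0,1]$ vanish in the far past, agree for $t>0$, and satisfy $|u(0)-v(0)|\ge N^{-2}$. Then for each $0\le d<N$, some chain in the family has*
$$|S_J^u(d)-S_J^v(d)|\ge K^{-C_2^k}.$$

*Proof.* A *tree statistic* is an expression built from a real sequence by filters $E_z$ and products. Its edges carry the poles, and its leaves carry the sequence. Conjugating it conjugates its poles.

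Let $B_i=3C_1^i\ln N$. Fourier inversion shows that $(u,v)$ is $(1,B_0)$-visible. By Lemma B.4, for each $i\le k$ there is a tree statistic $F_i$ such that $(F_iu,F_iv)$ is $(K^i,B_i)$-visible. It has fewer than $5^i$ edges, and its poles lie in $\mathcal S(K^i,K)$.

Put $D=d+1$. We first find a tree statistic $F$, with at most $5^k$ edges and poles in $\mathcal S(N,4K^2)$, such that
$$|Fu(D)-Fv(D)|\ge K^{-C^k}.\tag{10}$$
If $D\le K^2$, Fourier inversion on the circle $|z|=e^{-1/K^2}$ gives a $z$ with $|E_z(u-v)(D)|\ge e^{-1}N^{-2}$. This $z$ lies in $\mathcal S(N,4K^2)$.

Otherwise choose $i$ with $K^{i+1}<D\le K^{i+2}$. Put $R=K^i$, $B=B_i$ and $\delta=F_iu-F_iv$. On the strip $1/D\le\operatorname{Re}\mu\le3/(2R)$ we have $|\hat\delta|\le e^B(D+1+2R)\le e^{2B}$. Lemma B.3 gives $\lambda=1/D+\mathrm i\omega$, with $0\le\omega\le1/R$, such that $|\hat\delta(\lambda)|\ge e^{-2C_\Omega B}$.

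The terms with $t>D$ contribute at most $Re^{B-K}$ to $\hat\delta(\lambda)$. For $C_2$ large, this is at most half of the lower bound, because $B\le3kC_1^k\ln K$ and $K\ge C_2^k$. For $z=e^{-\lambda}\in\mathcal S(N,K^2)$,
$$E_z\delta(D)=e^{-\lambda D}\sum_{t\le D}\delta(t)e^{\lambda t}.$$
So $F=E_zF_i$ satisfies (10).

Next, suppose that $F$ has $j$ edges. Expand $Fu(D)$ as a sum over assignments of times to its vertices, with the root at $D$ and no child later than its parent. Group the assignments by their order pattern, including ties. There are at most $(j+1)^{j+1}$ patterns.

A pattern with distinct times $t_1<\dots<t_J<t_{J+1}=D$ contributes $u(D)^{e_{J+1}}S_J^u(d)$, by (9). Here $e_i$ counts the leaves at time $t_i$, and $\zeta_i$ is the product of the poles on the edges that span $[t_i,t_{i+1}]$. This product is nonempty because the tree is connected. Also $e_1\ge1$, because some leaf has the earliest time. Since $u(D)=v(D)\in[0,1]$, one of these chains separates $u$ and $v$ by at least $(j+1)^{-j-1}K^{-C^k}$.

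Finally, (9) is Lipschitz in each pole on the disc $|\zeta|\le e^{-1/N}$, with constant at most $(2N)^{J+1}$. We may thus restrict the poles to a net of $\mathcal S(N,4K^2)$ of mesh $K^{-C'^k}$, losing at most half of the separation. Counting lengths, exponents and net points gives the bound on the size of the family. ∎

### B.5 The Scaling Law

Set $x_t=0$ for $t\le0$. A *history* is the resulting left-infinite sequence up to the current time. Two histories are compared by aligning their current times.

**Proposition B.6 (One layer).** *Let $k\ge2$, $K\ge C_3^k$, $n\ge8K^3$ and $K^{C_3^k}\le2^{p-2}$. A layer whose input feature is the last $n$ bits can output the last $N=K^k$ bits at precision $p$. Its gates are diagonal or polarizers, its states have norm at most one, and their total dimension is $2^{O(p)}$.*

*Proof.* Put $m=K^3$ and $g=2m$.

*Marks.* Let $w_t$ be the integer whose binary digits are the $2g$ bits ending at time $t$. A *type* is a triple $(q,a,\sigma)$, where $q$ is one of the first $2g^2$ primes, $a$ is a residue modulo $q$, and $\sigma\in\{0,m\}$. There are $K^{O(1)}$ types.

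Time $t$ is a *hit* if $w_t\equiv a\pmod q$. It is a *mark* if $t-\sigma$ is a hit and the $g-1$ times before $t-\sigma$ are not. Marks of one type are at least $g$ apart, and there are none at times $t\le0$.

Each mark starts a *routine* of $m$ steps. All other steps are *idle*. The last $8m\le n$ bits determine whether a routine is running and which step it has reached. Gates and writes may therefore depend on this information.

*Heads.* Each type has a scalar *timer*. The timer is set to 1 at the last step of each routine, is multiplied by $e^{-1/N}$ at each idle step, and is otherwise unchanged.

Index the marks of a type consecutively. Let $u(j)=e^{-I/N}$, where $I$ is the number of idle steps between routines $j-1$ and $j$. Set $u(j)=0$ for the first mark and for all earlier indices.

For each type and each chain in Proposition B.5, we add a head that computes (8) for this sequence $u$. It has complex registers $s_1,\dots,s_J$, complex buffers $y_1,\dots,y_{J+1}$, and one real auxiliary coordinate. At an idle step, a diagonal gate multiplies $y_i$ by $e^{-e_i/N}$ for $i\le J$ and fixes everything else.

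Let $c=e^{-1/(4N)}$ and $\theta=\sqrt{(1-c)/c}$, so that $1/(4N)\le\theta^2\le1/(2N)$. The map
$$\Pi(s,y)=\big(c(s+\theta y),\ c\theta(s+\theta y)\big)$$
is the orthogonal projection onto the line spanned by $(1,\theta)$. Applying it to a pair of complex coordinates takes two polarizers. Erasing a real coordinate takes one. The routine is as follows.

1. Apply $\Pi$ to $(s_i,y_i)$ for each $i\le J$, and then erase all buffers.
2. Multiply each $s_i$ by $\zeta_i/c^2\in\mathcal S(2N,8K^2)$, using Proposition 4.1 and the auxiliary coordinate.
3. Apply $\Pi$ to $(s_i,y_{i+1})$ for each $i\le J$.
4. At the last step, overwrite the real part of $y_1$ with $\theta$.

This takes $O(5^kK^2)\le m$ steps, and we pad with identity gates before the last one. The routine replaces $s_i$ by $\zeta_i(s_i+\theta y_i)$. It ends with $y_i=\theta s_{i-1}$, where $s_0=1$. The idle steps before routine $j$ multiply $y_i$ by $u(j)^{e_i}$. By induction, after routine $j$,
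$$s_i=\theta^{2i}S_i(j).$$
By (9), $|S_i|\le N^i$, and so $|s_i|\le2^{-i}$. The state therefore has norm at most one after each routine. There are no other writes, so it has norm at most one at all times.

*Separation.* Consider two histories whose latest disagreement is at a lag in $[n,N)$. Their windows of length $2g$ starting at that position differ only in the first bit. Call these windows $w$ and $w'$, and let $t_1$ be the time at which they end.

At least one of them has no period less than $g$. Indeed, periods $r,r'<g$ of $w,w'$ would give
$$w[0]=w[r]=w'[r]=w'[r+r']=w[r+r']=w[r']=w'[r']=w'[0].$$
Say $w$ has no such period. Then $w$ differs from the $g-1$ preceding windows of its own history, and it also differs from $w'$. These $g$ nonzero integer differences have fewer than $2g^2$ prime factors in total. So for some $q$ and $a$, and for both values of $\sigma$, time $t_1+\sigma$ is a mark in the first history and not in the second. Since $n\ge8m$, this time is not in the future.

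Marks are at least $2m$ apart. We can therefore choose $\sigma$ so that there is no mark in the last $m$ steps. The same choice works for both histories, because their last $n$ bits agree. All routines of this type are then complete.

Let $t^*$ be the latest time at which the two sets of marks differ. Its lag is less than $N$. There are two cases.

- *There is no later mark.* One timer equals $e^{-I/N}$ with $I<N$, and the other is at most $e^{-(I+1)/N}$. They differ by at least $N^{-2}$.
- *There are later marks.* They are common to the two histories. Index them by $0,\dots,d$, so that $d<N$. The two sequences $u,v$ agree at $1,\dots,d$, and we extend them by zero after $d$. As in the first case, $|u(0)-v(0)|\ge N^{-2}$. By Proposition B.5, the registers $s_J$ of some head differ by at least $(4N)^{-5^k}K^{-C_2^k}$.

For $C_3$ large, in both cases some head has states at distance at least $K^{-C_3^k}\ge4\cdot2^{-p}$. Readings have error at most $2^{-p}$, so the two histories cannot give the same readings.

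The input feature and the readings thus determine the last $N$ bits, and this defines $\phi$. The total state dimension is $K^{O(1)}K^{C_2^k}\cdot O(5^k)=2^{O(p)}$, and $N\le2^p$. ∎

*Proof of Theorem 4.2.* Theorem 3.1 gives the lower bound
$$L^*(\tau,p)\ge\frac{\log\log\tau}{\log\log p+\log C}-2.$$

For the upper bound, the first layer computes $h_t=h_{t-1}/3+2x_t/3\in[0,1]$. Histories whose latest disagreement is at lag $D$ give states at least $3^{-D-1}$ apart. So this layer recovers the last $\lfloor p/2\rfloor$ bits.

Suppose that the last $n$ bits are known, with $\lfloor p/2\rfloor\le n\le\tau$. Then $y=\log n\le p/C_0$. Take
$$K=\lfloor n^{1/4}\rfloor,\qquad k=\Big\lfloor\frac{\log(p/y)}{8\log C_3}\Big\rfloor.$$
For $C_0$ large, we have $k\ge2$, $8K^3\le n$, $C_3^k\le p^{1/8}\le K$ and $C_3^k\log K\le p/4$. Proposition B.6 applies, and the next layer replaces $y$ by
$$y'=k\log K\ge c\,y\log(p/y)\ge2y.\tag{11}$$
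We continue until $n>\tau$.

Put $\Lambda=\log p$ and $z=\Lambda/(\log\Lambda)^2$. While $\log(p/y)\ge z$, each layer increases $\log y$ by at least $\log(cz)=(1-o(1))\log\Lambda$. There are at most $(1+o(1))\log\log\tau/\log\Lambda+1$ such layers.

By (11), there are at most $z+1$ layers with $\log(p/y)<z$. They occur only if $\log\log\tau>\Lambda-z$, and in that case $z+1=o(\log\log\tau/\log\Lambda)$. Adding the two counts and the first layer proves the theorem. ∎

*Proof of Corollary 4.3.* The first layer, the timers and all routine steps are already DeltaNet updates. Only the simultaneous decay of the buffers at idle steps has to be replaced. We split each layer of Proposition B.6 into two.

The first layer runs the timers and passes on their readings together with the last $n$ bits. During routine $j$, before its last step, the timer holds $u(j)$. Define $\bar u(j)=u(j)$ if $u(j)\ge e^{-1}$, and $\bar u(j)=0$ otherwise. The reading determines $\bar u(j)$ exactly, because consecutive values $e^{-I/N}$ with $I\le N+1$ differ by at least $N^{-2}>2^{1-p}$.

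The second layer runs the chain heads, with the identity gate at idle steps. Each routine now begins by multiplying $y_i$ by $\bar u(j)^{e_i}$ for each $i\le J$, which takes $2J$ DeltaNet steps. The heads then compute (8) for $\bar u$. In the separation argument, one sequence still equals $e^{-I/N}$ at index 0, with $I<N$, and the other is still at most $e^{-(I+1)/N}$. The argument is therefore unchanged, and the depth at most doubles. ∎
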